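# PAIRS: The Optimal Price of Randomized Subspaces in Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods save memory in stochastic bilevel optimization (SBO) by differentiating each $m\times n$ lower-level matrix only within a subspace of rank $r$. The best known guarantee, proved for BROS by Zhang et al. (2026), is $\mathcal O(\omega^8\varepsilon^{-2})$ subspace queries, where $\omega=m/r$, and its constants grow with the width and depth of the model. We propose **PAIRS**, a single-loop method that needs no bias correction. Under the same smoothness and variance assumptions, it finds an $\varepsilon$-stationary point with $\mathcal O(\omega\varepsilon^{-2}+\omega^2\varepsilon^{-1})$ queries and dimension-free constants. We also prove that every randomized algorithm needs $\Omega(\omega\varepsilon^{-2})$ queries, even if it chooses its subspaces adaptively. The complexity is therefore $\Theta(\omega\varepsilon^{-2})$ for $\varepsilon\le1/\omega$. If the variance bounds are imposed before projection instead of after it, the complexity is $\Theta(\omega\varepsilon^{-2}\min\{\omega,\varepsilon^{-1}\})$ for all $\omega$, and PAIRS attains this as well.

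## 1 Introduction

In data reweighting, hyperparameter learning and representation learning, an upper-level variable is judged by the model that it trains. The parameters of that model are usually a list of matrices. Following Zhang, Kong, Zhang and Yuan [1], we study

$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,Y^*(x)),\qquad Y^*(x)=\operatorname*{argmin}_{Y\in\mathcal Y}g(x,Y),\qquad \mathcal Y:=\prod_{\ell=1}^L\mathbb R^{m_\ell\times n_\ell}.\tag{1}$$

Here $g(x,\cdot)$ is strongly convex, and only stochastic derivatives are available. A random point $\hat x$ is $\varepsilon$-stationary if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon$.

**Full-space methods.** With Hessian- and Jacobian-vector products (HVPs and JVPs), MA-SOBA [4] needs $\mathcal O(\varepsilon^{-2})$ samples. With gradients alone, the optimal order is $\varepsilon^{-3}$ [6, 7]. These methods form derivatives as large as $Y$ itself. So do their compressed versions [5], which compress a derivative only after computing it.

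**Randomized-subspace methods.** BROS [1] differentiates $W\mapsto g(x,Y+PW)$, where each $P_\ell$ is a random $m_\ell\times r_\ell$ matrix. Its cost depends on the projection ratio $\omega:=\max_\ell m_\ell/r_\ell$. Because the same projector appears on both sides of the Hessian, the lifted HVP is biased, and BROS cancels this bias with Rademacher probes. Its main theorem gives $\mathcal O(\omega^8\varepsilon^{-2})$ iterations, which becomes $\mathcal O(\omega^6\varepsilon^{-2})$ if one optimizes the stepsize in the stated bound.

> **Limitation 1.** *The known guarantee degrades quickly with the projection ratio and with the size of the model.*

The model size enters through the probes. For $L$ equal layers with $n$ columns and $r\le m/2$, the variance constant $\Lambda_H$ in the proof of [1, Lemma 5] is of order $L^2n^2\omega^3$. The factor $L^2n^2$ is absorbed into the constants of the main theorem.

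> **Limitation 2.** *It is not known how much of this cost is necessary.*

The SBO lower bounds that we know of [6, 7, 16] concern full-space first-order oracles. They do not address a Hessian whose input and output are both confined to a subspace.

We address both limitations. Our method is PAIRS (**P**aired **A**nchor–**I**nput **R**andom **S**ubspaces), and our contributions are as follows.

**C1. An unbiased subspace HVP without correction.** PAIRS spends half of the rank on the output of the Hessian and half on its input. Sweeping the input block while holding the output block fixed makes the sketching error vanish at the lower-level and auxiliary solutions.

**C2. A dimension-free rate whose leading term is linear in $\omega$.** PAIRS needs $\mathcal O(\omega\varepsilon^{-2}+\omega^2\varepsilon^{-1})$ queries (Theorem 1). A variant that keeps the independent Haar projectors of [1] needs $\mathcal O(\omega^2\varepsilon^{-2})$.

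**C3. Matching lower bounds.** The factor $\omega$ is necessary for every randomized algorithm with adaptively chosen subspaces (Theorem 2). When the oracle is the restriction of a full-space stochastic oracle, the optimal factor is $\omega\min\{\omega,1/\varepsilon\}$.

Table 1 compares the bounds. Appendix A discusses related work and the origin of the ideas we use.

**Table 1.** Queries needed for $\varepsilon$-stationarity at fixed smoothness and noise levels. The variance is bounded after projection in model (P), as in [1], and in the full space in model (F).

| Result | Derivatives | Noise | Queries | Dimension-free constants |
|---|---|---|---|---|
| MA-SOBA [4] | full space | (F) | $\mathcal O(\varepsilon^{-2})$ | yes |
| BROS [1] | subspace, independent Haar | (P) | $\mathcal O(\omega^8\varepsilon^{-2})$ | no |
| **PAIRS**, Single mode | subspace, independent Haar | (P) | $\mathcal O(\omega^2\varepsilon^{-2})$ | yes |
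| **PAIRS**, Sweep mode | subspace | (P) | $\mathcal O(\omega\varepsilon^{-2}+\omega^2\varepsilon^{-1})$ | yes |
| **Lower bound** | any subspaces | (P) | $\Omega(\omega\varepsilon^{-2})$ | – |
| **PAIRS**, best mode | subspace | (F) | $\mathcal O(\min\{\omega^2\varepsilon^{-2},\omega\varepsilon^{-3}\})$ | yes |
| **Lower bound** | any subspaces | (F) | $\Omega(\min\{\omega^2\varepsilon^{-2},\omega\varepsilon^{-3}\})$ | – |

**Notations.** Vectors and tuples of matrices carry the Euclidean (Frobenius) norm, and linear maps carry the operator norm. We write $\mathcal H:=\nabla^2_{YY}g$, $\mathcal J:=\nabla^2_{xY}g$ and $\omega_\ell:=m_\ell/r_\ell$. A *projector* is a tuple $P=(P_\ell)$ with $P_\ell\in\mathbb R^{m_\ell\times r_\ell}$ and $P_\ell^\top P_\ell=\omega_\ell I$, acting layerwise by left multiplication. The history before iteration $k$ is $\mathcal F_k$.

## 2 Stochastic bilevel optimization via paired subspaces (PAIRS)

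### 2.1 Single-loop directions and subspace queries

Let $Z^*(x):=\mathcal H^{-1}\nabla_Yf$, evaluated at $(x,Y^*(x))$. Single-loop methods [3, 4] update $(Y,Z,x)$ along estimates of

$$D_Y:=\nabla_Yg,\qquad D_Z:=\mathcal HZ-\nabla_Yf,\qquad D_x:=\nabla_xf-\mathcal JZ,$$

with all derivatives taken at $(x,Y)$. At $(Y,Z)=(Y^*(x),Z^*(x))$ these directions equal $0$, $0$ and $\nabla\Phi(x)$.

A *query* $(x,Y,P)$ returns stochastic estimates

$$(\tilde U_x,\ \tilde U_Y,\ \tilde V,\ \tilde{\mathcal H},\ \tilde{\mathcal J})\quad\text{of}\quad(\nabla_xf,\ P^\top\nabla_Yf,\ P^\top\nabla_Yg,\ P^\top\mathcal HP,\ \mathcal JP).\tag{2}$$

The two operators may be applied to any number of directions. One iteration of BROS is one query.

### 2.2 Paired subspaces

Assume $r_\ell\ge2$, as in [1]. We cut each layer into blocks so small that any two of them fit into one query.

Let $q_\ell$ be the least power of two that is at least $m_\ell/\lfloor r_\ell/2\rfloor$, and let $q:=\max_\ell q_\ell$. Then every $q_\ell$ divides $q$. Since $\lfloor r_\ell/2\rfloor\ge r_\ell/3$, we have $q_\ell\le6\omega_\ell$ and $q\le6\omega$.

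Fix orthogonal matrices $O_\ell\in O(m_\ell)$. For $j\in[q]$, let
$$I_{\ell,j}:=\{a\in[m_\ell]:a\equiv j \pmod{q_\ell}\}.$$
This set may be empty and has at most $\lfloor r_\ell/2\rfloor$ elements. Let $\Pi_{\ell,j}$ be the orthogonal projection onto the columns of $O_\ell$ indexed by $I_{\ell,j}$, and define $(Q_jU)_\ell:=q_\ell\Pi_{\ell,j}U_\ell$. For $j$ uniform on $[q]$, the residue of $j$ modulo each $q_\ell$ is uniform. Hence

$$\mathbb E_jQ_j=I,\qquad \mathbb E_j\|Q_jU\|^2=\sum_\ell q_\ell\|U_\ell\|^2\le q\|U\|^2.\tag{3}$$

For an *anchor* $i$ and an *input* $j$, define the projector $P_{ij}$ as follows. In layer $\ell$, pad $I_{\ell,i}\cup I_{\ell,j}$ to size $r_\ell$ with the smallest unused indices, take those columns of $O_\ell$, and multiply them by $\sqrt{\omega_\ell}$. Its pseudoinverse $P_{ij}^\dagger$ has layers $(P_{ij})_\ell^\top/\omega_\ell$. Define the query direction and the lift by

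$$W_{ij}:=P_{ij}^\dagger Q_jZ,\qquad R_{ij}:=Q_i(P_{ij}^\dagger)^\top .$$

The ranges of $Q_i$ and $Q_j$ lie in the range of $P_{ij}$. Therefore

$$\begin{gathered}P_{ij}W_{ij}=Q_jZ,\qquad R_{ij}P_{ij}^\top=Q_i,\\ \|R_{ij}\|^2\le\max_\ell\frac{q_\ell^2}{\omega_\ell}\le6q,\qquad \mathbb E_j\|W_{ij}\|^2=\sum_\ell\frac{q_\ell}{\omega_\ell}\|Z_\ell\|^2\le6\|Z\|^2.\end{gathered}\tag{4}$$

From the query $(x,Y,P_{ij})$ we form the triple

$$G_{ij}:=\Bigl(R_{ij}\tilde V,\ \ R_{ij}\bigl(\tilde{\mathcal H}[W_{ij}]-\tilde U_Y\bigr),\ \ \tilde U_x-\tilde{\mathcal J}[W_{ij}]\Bigr).\tag{5}$$

By (4), its mean over the oracle noise is

$$\bar G_{ij}=\bigl(Q_iD_Y,\ \ Q_i(\mathcal HQ_jZ-\nabla_Yf),\ \ \nabla_xf-\mathcal JQ_jZ\bigr).\tag{6}$$

### 2.3 Sweeping the input block

If $i$ and $j$ are independent and uniform, then (6) is unbiased for $(D_Y,D_Z,D_x)$. Its variance, however, can be of order $\omega^2\|Z\|^2$ even at the solution. Averaging over all inputs gives

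$$\frac1q\sum_{j=1}^q\bar G_{ij}=(Q_iD_Y,\ Q_iD_Z,\ D_x).\tag{7}$$

The remaining random factor $Q_i$ multiplies only $D_Y$ and $D_Z$, and both vanish at the solution. Thus $\mathcal O(\omega)$ queries remove the persistent sketching error.

**Algorithm 1 (PAIRS).** The inputs are stepsizes $\alpha,\beta,\theta$, a starting point $(x^0,Y^0,Z^0)$ and a mode. Set $h^0=0$. For $k=0,\dots,K-1$:

1. Choose the bases $O_\ell$, for example as identity matrices or as fresh Haar matrices. Draw $i$ and $j$ independently and uniformly from $[q]$.
2. At $(x,Y,Z)=(x^k,Y^k,Z^k)$, compute $G^k=(G^k_Y,G^k_Z,G^k_x)$ according to the mode.
   - **Sweep** ($q$ queries): $G^k=\frac1q\sum_{j'=1}^qG_{ij'}$.
   - **Single** (one query): $G^k=G_{ij}$.
   - **Difference** (two queries, radius $\tau\in(0,1]$): obtain a second lower gradient $\tilde V'$ from the query $(x,Y+\tau Z/\|Z\|,P_{ij})$. Let $G^k$ be $G_{ij}$ with $\tilde{\mathcal H}[W_{ij}]$ replaced by $\|Z\|(\tilde V'-\tilde V)/\tau$, or by $0$ if $Z=0$.
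3. Update
$$\begin{aligned}x^{k+1}&=x^k-\alpha h^k,& Y^{k+1}&=Y^k-\beta G_Y^k,\\ h^{k+1}&=(1-\theta)h^k+\theta G_x^k,& Z^{k+1}&=Z^k-\beta G_Z^k.\end{aligned}$$

Return a point $\hat x$ drawn uniformly from $x^0,\dots,x^{K-1}$.

Step 3 is the MA-SOBA recursion [4], which BROS also uses. Each variable is updated once per iteration, and the number of queries per iteration does not depend on $\varepsilon$. Our complexity bounds count every query.

## 3 Convergence analysis for PAIRS

### 3.1 Assumptions

The first assumption is that of [1].

> **Assumption 1 (Regularity).** The maps $\nabla f$, $\nabla g$ and $\nabla^2g$ are Lipschitz in $(x,Y)$ with constants $L_{f,1}$, $L_{g,1}$ and $L_{g,2}$. For all $x$, the function $g(x,\cdot)$ is $\mu_g$-strongly convex and $\|\nabla_Yf(x,Y^*(x))\|\le L_{f,0}$. Finally, $\Phi^*:=\inf\Phi>-\infty$. Let $L_{\max}$ be the largest of $L_{f,0},L_{f,1},L_{g,1},L_{g,2}$.

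> **Assumption 2 (Subspace oracle).** Given the query and everything that precedes it, the estimates in (2) are unbiased, and one of the following holds.
>
> **(P)** Each of $\tilde U_x,\tilde U_Y,\tilde V$ has variance at most $\sigma_1^2$. For every fixed $W$, each of $\tilde{\mathcal H}[W]$ and $\tilde{\mathcal J}[W]$ has variance at most $\sigma_2^2\|W\|^2$.
>
> **(F)** The answer is $(\hat U_x,P^\top\hat U_Y,P^\top\hat V,P^\top\hat{\mathcal H}P,\hat{\mathcal J}P)$. The hatted objects are fresh unbiased full-space estimates whose law depends only on $(x,Y)$, and they satisfy the variance bounds of (P) in the full space.
>
> Set $\bar\sigma^2:=\sigma_2^2$ under (P) and $\bar\sigma^2:=\omega\sigma_2^2$ under (F).

Model (P) consists of the moment conditions used in [1, Appendix C.1], imposed on each query. Model (F) describes a minibatch loss that has bounded variance in the full space and is then differentiated in a subspace. The two differ because $\|PW\|^2$ can equal $\omega\|W\|^2$.

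**Projector sampling.** The third assumption of [1] is a design choice: the projectors are independent scaled Haar matrices. If the bases $O_\ell$ are fresh independent Haar matrices, the projectors of Single mode have exactly this law. In Sweep mode each projector then has the Haar law, but the projectors within one sweep are dependent. Our bounds hold for any choice of bases.

### 3.2 Convergence results for PAIRS

In the upper bounds, $C$ and $c$ denote positive constants that depend only on $\mu_g$ and $L_{\max}$. In particular, they do not depend on $d_x$, $L$, $m_\ell$, $n_\ell$ or $r_\ell$. Define the tracking error
$$E_k:=\|Y^k-Y^*(x^k)\|^2+\|Z^k-Z^*(x^k)\|^2 .$$

> **Lemma 1 (Moments of the PAIRS directions).** Under Assumptions 1 and 2, we have $\mathbb E[G^k\mid\mathcal F_k]=(D_Y^k,\,D_Z^k+b^k,\,D_x^k)$, where
> $$\|b^k\|^2\le\nu^2(1+E_k),\qquad \mathbb E\bigl[\|G^k-\mathbb E[G^k\mid\mathcal F_k]\|^2\bigm|\mathcal F_k\bigr]\le v+\rho E_k .$$
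> The parameters are as follows.
>
> - Sweep: $\nu=0$, $\ v=C(\sigma_1^2+\bar\sigma^2)$, $\ \rho=C(\omega+\bar\sigma^2)$.
> - Single: $\nu=0$, $\ v=\rho=C\omega(\omega+\sigma_1^2+\bar\sigma^2)$.
> - Difference: $\nu=C\tau$, $\ v=\rho=C(\omega+\bar\sigma^2+\omega\sigma_1^2/\tau^2)$.

In Sweep mode under (P), the persistent variance $v$ does not depend on $\omega$. This gives the main guarantee.

> **Theorem 1 (Main guarantee of PAIRS).** Let Assumptions 1 and 2 hold, let all $r_\ell\ge2$, and let $\Delta_0\ge\max\{1,\ \Phi(x^0)-\Phi^*+E_0\}$. There are constants $c,C$ with the following property. If $\alpha=c\theta$, $\beta=\theta/\mu_g$, $0<\theta\le c^2/(1+\rho)$ and $\nu\le c$, then
> $$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\Phi(x^k)\|^2\le C\Bigl(\frac{\Delta_0}{K\theta}+v\theta+\nu^2\Bigr).\tag{8}$$
> For $0<\varepsilon\le1$ and suitable $\theta,\tau,K$, the output is $\varepsilon$-stationary, and the total number of queries is at most
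> $$\begin{aligned}&C\Delta_0\Bigl(\frac{\omega(\sigma_1^2+\bar\sigma^2)}{\varepsilon^2}+\frac{\omega^2}{\varepsilon}\Bigr)&&\text{in Sweep mode},\\ &C\Delta_0\,\frac{\omega(\omega+\sigma_1^2+\bar\sigma^2)}{\varepsilon^2}&&\text{in Single mode},\\ &C\Delta_0\Bigl(\frac{\omega\sigma_1^2}{\varepsilon^3}+\frac{\omega+\bar\sigma^2}{\varepsilon^2}\Bigr)&&\text{in Difference mode}.\end{aligned}$$

### 3.3 Optimality

In the lower bound, an algorithm may choose each query, including its projector, as any measurable function of a random seed and all earlier answers. It sees the entire operators $\tilde{\mathcal H}$ and $\tilde{\mathcal J}$, and its memory is unlimited.

> **Theorem 2 (Lower bound).** There are absolute constants $c_0,\varepsilon_0,L_0>0$ with the following property. Fix integers $1\le r\le m$ and put $\omega=m/r$. Fix $\sigma_1,\sigma_2>0$, $\Delta\ge1$, $0<\varepsilon\le\varepsilon_0$, and either noise model. There is a distribution over problems and oracles, of a common finite dimension, such that:
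>
> 1. all layers are $m\times m$ and have subspace rank $r$;
> 2. Assumptions 1 and 2 hold with $\mu_g=1/2$ and $L_{\max}\le L_0$, and moreover $\Phi(0)-\Phi^*\le\Delta$ and $Y^*(0)=0$;
> 3. every algorithm that makes at most
> $$c_0\,\frac{\Delta\,\omega}{\varepsilon^2}\Bigl(\sigma_1^2+\min\Bigl\{\bar\sigma^2,\frac{\sigma_1^2}{\varepsilon}\Bigr\}\Bigr)\tag{9}$$
> queries returns a point with $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge2\varepsilon$.

Starting from the origin on a problem that satisfies item 2, we may take $\Delta_0=\Delta+4L_0^2$, because $\|Z^*(0)\|\le2L_0$. Comparing the two theorems gives the following.

> **Corollary 1 (Optimal price of projection).** Fix $\Delta\ge1$ and $\sigma_1,\sigma_2>0$. Consider the problems that satisfy item 2 and have $m_\ell=m$ and $r_\ell=r\ge2$ in every layer. For $\varepsilon\le\varepsilon_0$, their worst-case query complexity is
> $$\Theta(\omega\varepsilon^{-2})\quad\text{under (P), whenever }\varepsilon\le1/\omega,$$
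> $$\Theta\bigl(\omega\varepsilon^{-2}\min\{\omega,\varepsilon^{-1}\}\bigr)\quad\text{under (F), for all }\omega .$$

**Why (F) costs a second factor of $\omega$.** The hard instance hides its descent direction in a Hessian block proportional to $u\,u_0^\top$, where $u$ and $u_0$ are built from orthogonal matrices. Every projector retains exactly a $1/\omega$ fraction of the squared norm of each factor. A query therefore sees a $1/\omega^2$ fraction of the signal, however the subspace is chosen. Differences of gradients lose only one factor of $\omega$, but they amplify the variance by $1/\varepsilon$. By Corollary 1, no algorithm improves on the better of these two routes.

## 4 Memory analysis

The only full-size lower-level states of PAIRS are $Y$ and $Z$, as in BROS. Every derivative is taken in a subspace with the same ranks $r_\ell$, so the activation count of [1, Section 4] is unchanged.

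During a sweep, the first two components of every $G_{ij}$ lie in the range of $Q_i$. They can be accumulated in two buffers with $\lfloor r_\ell/2\rfloor\times n_\ell$ entries per layer, and the third component needs one vector in $\mathbb R^{d_x}$. For the decoder block of width $n$ analyzed in [1], the two buffers add at most $\frac{31}{3}rn$ scalars to the peak-memory proxy. Single mode needs no such buffers.

Each query uses at most one HVP and one JVP, and there are no probes. With $O_\ell=I$, a projector selects rows, so no QR factorization is needed.

## 5 Conclusion and future work

Pairing an anchor block with a swept input block lowers the coefficient of $\varepsilon^{-2}$ from $\omega^8$ to the optimal $\omega$ and removes the dependence on the size of the model. Under full-space noise, our bounds match for every projection ratio and every small $\varepsilon$.

Under (P) with $\varepsilon>1/\omega$, a gap remains between $\omega\varepsilon^{-2}$ and $\min\{\omega^2\varepsilon^{-1},\omega\varepsilon^{-3}\}$. We have not optimized the dependence on the condition number, and the number of layers in our hard instance grows with $1/\varepsilon$. This paper is theoretical, and an empirical comparison with BROS remains to be done.

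# Appendix

## A Related work

**Stochastic bilevel optimization.** Nonasymptotic hypergradient analysis goes back to [2]. The three-variable recursion is due to [3], and the moving average to [4]. Our proof of (8) is a short version of the usual tracking argument for that recursion [1, 4, 5]. He et al. [5] obtain a rate linear in a compression factor, but their HVPs take an unrestricted input. Replacing an HVP by a difference of gradients, as Difference mode does, comes from FdeHBO [8] and MRT-FD [6].

**Subspace and coordinate methods.** Randomized subspaces were used for memory-efficient training in [9] and for Newton steps in [10]; see [11] for a survey. The bilevel subspace model and the diagnosis of the sketching bias are due to [1], the work closest to ours. Independent sampling of two factors is a standard way to estimate a product without bias. That sampling error vanishes together with the residual is the classical mechanism behind randomized coordinate descent [12, 13]. PAIRS realizes both within rank-$r$ queries.

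**Lower bounds.** Chain constructions for stationarity and smooth progress gates come from [14, 15]. One hidden vector per coordinate block appears in the finite-sum construction of [17]. Placing the active link in a weak, saturated lower-level coupling follows [6, 7, 16], and copying $x$ into the lower variable follows [7]. Our change-of-measure step is the standard divergence decomposition; see [18] for its use in nonconvex optimization. Hiding a rank-one matrix in symmetric Gaussian noise appears in [20], and [19] gives convex lower bounds under limited access to the gradient. Our additions are signals that every subspace attenuates equally, and a chain in which both gradient and Hessian information can be bounded query by query.

## B Theoretical analysis

### B.1 Proof roadmap

- **Step 1 (moments).** We separate oracle noise from sketching error and prove Lemma 1 (Section B.2).
- **Step 2 (tracking and descent).** One Lyapunov function turns Lemma 1 into Theorem 1 (Section B.3).
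- **Step 3 (hard instances).** We build problems in which a nearly stationary point must locate $T=\Theta(\Delta/\varepsilon)$ hidden vectors (Section B.4).
- **Step 4 (information).** Each query carries little information, and only about one vector not yet located. This gives Theorem 2 (Section B.5).

### B.2 Supporting lemmas

We use the following standard facts, proved in [1, Lemma 2]; see also [2]. Under Assumption 1,
$$\nabla\Phi(x)=\nabla_xf(x,Y^*(x))-\mathcal J(x,Y^*(x))Z^*(x),\qquad \|Z^*(x)\|\le L_{f,0}/\mu_g .$$
Moreover, $Y^*$, $Z^*$ and $\nabla\Phi$ are Lipschitz with constants that depend only on $\mu_g$ and $L_{\max}$.

Fix $\Lambda\ge1$, depending only on $\mu_g$ and $L_{\max}$, that bounds these three Lipschitz constants as well as $1/\mu_g$, $L_{g,1}$ and $L_{f,1}+L_{g,2}L_{f,0}/\mu_g$.

**Lemma 2 (Directions and tracking errors).** Let $e_Y:=Y-Y^*(x)$ and $e_Z:=Z-Z^*(x)$. There are a symmetric operator $\bar{\mathcal H}$ with $\mu_gI\preceq\bar{\mathcal H}\preceq L_{g,1}I$ and a vector $d$ with $\|d\|\le\Lambda\|e_Y\|$ such that

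$$D_Y=\bar{\mathcal H}e_Y,\qquad D_Z=\mathcal H(x,Y)e_Z+d,\qquad\|D_x-\nabla\Phi(x)\|\le\Lambda(\|e_Y\|+\|e_Z\|).$$

*Proof.* Take $\bar{\mathcal H}:=\int_0^1\mathcal H(x,Y^*(x)+te_Y)\,dt$. Let a star on a derivative denote evaluation at $(x,Y^*(x))$. Since $\mathcal H^*Z^*=\nabla_Yf^*$, the second identity holds with
$$d=(\mathcal H-\mathcal H^*)Z^*-(\nabla_Yf-\nabla_Yf^*).$$
Similarly,
$$D_x-\nabla\Phi(x)=(\nabla_xf-\nabla_xf^*)-(\mathcal J-\mathcal J^*)Z^*-\mathcal Je_Z .$$
The bounds follow from Assumption 1, $\|\mathcal J\|\le L_{g,1}$ and $\|Z^*\|\le L_{f,0}/\mu_g$. ∎

**Proof of Lemma 1.** Condition on $\mathcal F_k$ and on the bases, and drop the index $k$. The means computed below do not depend on the bases, so the extra conditioning can be removed at the end. Lemma 2 and Assumption 1 give

$$\|D_Y\|^2+\|D_Z\|^2\le CE,\qquad \|Z\|^2+\|\nabla_Yf\|^2\le C(1+E).\tag{10}$$

*Step 1: oracle noise.* Let $\operatorname{err}(\cdot)$ denote an oracle output minus its conditional mean. We claim that, on average over $(i,j)\in[q]^2$,

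$$\begin{aligned}\mathbb E\|R_{ij}\operatorname{err}(\tilde V)\|^2&\le6q\sigma_1^2,\\ \mathbb E\|R_{ij}\operatorname{err}(\tilde{\mathcal H}[W_{ij}])\|^2&\le36q\bar\sigma^2\|Z\|^2,\\ \mathbb E\|\operatorname{err}(\tilde{\mathcal J}[W_{ij}])\|^2&\le6\bar\sigma^2\|Z\|^2,\end{aligned}\tag{11}$$

and that the first bound also holds for $\tilde U_Y$ and $\tilde V'$.

Under (P), this follows from the two inequalities in (4). Under (F), the two identities in (4) show that the three errors equal $Q_i\xi$, $Q_i\Xi Q_jZ$ and $\Xi'Q_jZ$. Here $\xi,\Xi,\Xi'$ are full-space errors whose law does not depend on $(i,j)$. By (3), the second moments are at most $q\sigma_1^2$, $q^2\sigma_2^2\|Z\|^2$ and $q\sigma_2^2\|Z\|^2$. Since $q\sigma_2^2\le6\bar\sigma^2$ under (F), the claim follows.

In both models we conclude that

$$\frac1{q^2}\sum_{i,j}\mathbb E\|G_{ij}-\bar G_{ij}\|^2\le Cq\,(\sigma_1^2+\bar\sigma^2\|Z\|^2).\tag{12}$$

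In each mode, the total variance is the oracle variance plus the variance of the conditional mean given the indices.

*Step 2: Sweep mode.* The errors of the $q$ successive queries are martingale differences, so they are orthogonal in $L^2$. By (12), the oracle variance of their average is at most $C(\sigma_1^2+\bar\sigma^2\|Z\|^2)$.

The conditional mean given $i$ is (7). By (3) and (10), its expectation is $(D_Y,D_Z,D_x)$ and its variance is at most $q(\|D_Y\|^2+\|D_Z\|^2)\le C\omega E$. Adding the two variances and using (10) gives the stated $v$ and $\rho$.

*Step 3: Single mode.* Since $i$ and $j$ are independent, (3) and (6) give $\mathbb E\bar G_{ij}=(D_Y,D_Z,D_x)$. By (3), the variance of $\bar G_{ij}$ is at most
$$q\|D_Y\|^2+2q\bigl(qL_{g,1}^2\|Z\|^2+\|\nabla_Yf\|^2\bigr)+qL_{g,1}^2\|Z\|^2\le C\omega^2(1+E).$$
Adding (12) proves the claim.

*Step 4: Difference mode.* Only the second component changes. Its mean given $(i,j)$ is $Q_i(D_Z+b)$, where $b=0$ if $Z=0$ and otherwise
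$$b:=\frac{\|Z\|}{\tau}\Bigl[\nabla_Yg\Bigl(x,Y+\frac{\tau Z}{\|Z\|}\Bigr)-\nabla_Yg(x,Y)\Bigr]-\mathcal HZ .$$
Taylor's formula gives $\|b\|\le L_{g,2}\tau\|Z\|/2$, so we may take $\nu=C\tau$. The variance over $(i,j)$ is at most
$$q\bigl(\|D_Y\|^2+\|D_Z+b\|^2+L_{g,1}^2\|Z\|^2\bigr)\le C\omega(1+E).$$
By the first and third bounds in (11), the oracle variance is at most
$$Cq\sigma_1^2\bigl(1+\|Z\|^2/\tau^2\bigr)+C\bar\sigma^2\|Z\|^2 .$$
Now use (10) and $\tau\le1$. ∎

### B.3 Main convergence theorem

**Proof of Theorem 1.** Set $\Gamma:=3\Lambda^4$ and $c:=(28\Gamma^3)^{-1/2}$. Since $\theta\le c^2$, we have $\beta\le\Lambda\theta\le1/L_{g,1}$ and $\alpha\le1/(2\Lambda)$. Define

$$\mathsf y_k:=\mathbb E\|e_Y^k\|^2,\quad\mathsf z_k:=\mathbb E\|e_Z^k\|^2,\quad\mathsf p_k:=\mathbb E\|h^k-\nabla\Phi(x^k)\|^2,\quad\mathsf h_k:=\mathbb E\|h^k\|^2,$$
$$\mathsf n_k:=v+\rho(\mathsf y_k+\mathsf z_k),\qquad \mathsf s_k:=c^2\mathsf h_k+\theta\mathsf n_k+\nu^2(1+\mathsf y_k+\mathsf z_k).$$

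*Step 1: tracking.* By convexity of the square,
$$\|a\|\le(1-\theta)s\quad\Longrightarrow\quad\|a+a'\|^2\le(1-\theta)s^2+\|a'\|^2/\theta .\tag{13}$$
Both $I-\beta\bar{\mathcal H}$ and $I-\beta\mathcal H$ have norm at most $1-\theta$. Between $x^k$ and $x^{k+1}$, each of $Y^*$, $Z^*$ and $\nabla\Phi$ moves by at most $\Lambda\alpha\|h^k\|$. Since $x^{k+1}$ is $\mathcal F_k$-measurable, the centered part of $G^k$ is orthogonal to all other terms in the three error recursions. Lemmas 1 and 2 and (13) therefore give

$$\begin{aligned}\mathsf y_{k+1}&\le(1-\theta)\mathsf y_k+\tfrac1\theta\Lambda^2\alpha^2\mathsf h_k+\beta^2\mathsf n_k,\\ \mathsf z_{k+1}&\le(1-\theta)\mathsf z_k+\tfrac3\theta\bigl[\beta^2\Lambda^2\mathsf y_k+\beta^2\nu^2(1+\mathsf y_k+\mathsf z_k)+\Lambda^2\alpha^2\mathsf h_k\bigr]+\beta^2\mathsf n_k,\\ \mathsf p_{k+1}&\le(1-\theta)\mathsf p_k+\tfrac3\theta\bigl[\theta^2\Lambda^2(\mathsf y_k+\mathsf z_k)+\Lambda^2\alpha^2\mathsf h_k\bigr]+\theta^2\mathsf n_k.\end{aligned}$$

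Substituting $\alpha=c\theta$ and $\beta\le\Lambda\theta$ yields

$$\begin{aligned}\mathsf y_{k+1}&\le(1-\theta)\mathsf y_k+\Gamma\theta\,\mathsf s_k,\\ \mathsf z_{k+1}&\le(1-\theta)\mathsf z_k+\Gamma\theta(\mathsf y_k+\mathsf s_k),\\ \mathsf p_{k+1}&\le(1-\theta)\mathsf p_k+\Gamma\theta(\mathsf y_k+\mathsf z_k+\mathsf s_k).\end{aligned}\tag{14}$$

*Step 2: descent.* Smoothness of $\Phi$, the identity $2\langle a,h\rangle=\|a\|^2+\|h\|^2-\|a-h\|^2$, and $\alpha\le1/(2\Lambda)$ give

$$\mathbb E\Phi(x^{k+1})\le\mathbb E\Phi(x^k)-\frac\alpha2\mathbb E\|\nabla\Phi(x^k)\|^2-\frac\alpha4\mathsf h_k+\frac\alpha2\mathsf p_k.\tag{15}$$

*Step 3: closing the recursion.* Let
$$\Psi_k:=\frac{\mathbb E\Phi(x^k)-\Phi^*}{c}+\mathsf p_k+2\Gamma\mathsf z_k+4\Gamma^2\mathsf y_k\ \ge0 .$$
By (14), (15) and $\Gamma\ge1$,
$$\frac{\Psi_{k+1}-\Psi_k}{\theta}\le-\frac12\mathbb E\|\nabla\Phi(x^k)\|^2-\frac14\mathsf h_k-(\mathsf y_k+\mathsf z_k)+7\Gamma^3\mathsf s_k .$$
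Since $7\Gamma^3=1/(4c^2)$ and $\theta\rho+\nu^2\le2c^2$,
$$7\Gamma^3\mathsf s_k\le\frac14\mathsf h_k+\frac12(\mathsf y_k+\mathsf z_k)+\frac{\theta v+\nu^2}{4c^2}.$$
Summing over $k$ gives
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\Phi(x^k)\|^2\le\frac{2\Psi_0}{K\theta}+\frac{\theta v+\nu^2}{2c^2}.$$
Finally, $\mathsf p_0=\|\nabla\Phi(x^0)\|^2\le2\Lambda(\Phi(x^0)-\Phi^*)$, so $\Psi_0\le C\Delta_0$. This proves (8).

*Step 4: counting queries.* For a sufficiently small constant $c'$, take $\tau=c'\sqrt\varepsilon$ and $\theta=c'\min\{(1+\rho)^{-1},\varepsilon/v\}$. Then the right side of (8) is at most $\varepsilon$ for some
$$K\le C\Delta_0\Bigl(\frac{1+\rho}{\varepsilon}+\frac v{\varepsilon^2}\Bigr).$$
Insert the values of $v$ and $\rho$ from Lemma 1. Multiplying by the number of queries per iteration, which is $q\le6\omega$, $1$ or $2$, and using $\varepsilon\le1$ gives the three bounds. ∎

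### B.4 Hard instances

From here on, $C$ and the constants in $\mathcal O(\cdot)$ are absolute. For an integer $p$ to be chosen later, let $\mathcal V:=(\mathbb R^{m\times m})^p$, which has dimension $D:=pm^2$. Define the set of *flat* unit vectors
$$\mathcal S:=\bigl\{(O_1,\dots,O_p)/\sqrt{pm}\ :\ O_1,\dots,O_p\in O(m)\bigr\}\subset\mathcal V .$$
A uniform element of $\mathcal S$ is one whose factors are independent Haar matrices.

**Lemma 3 (Flat vectors).**

(i) Let $\Pi$ multiply each of the $p$ matrices on the left by some orthogonal projection of rank $r$. Then $\|\Pi u\|^2=1/\omega$ for every $u\in\mathcal S$.

(ii) If $u$ is uniform on $\mathcal S$, then $\mathbb P(\|z-u\|\le1/2)\le e^{-D/8}$ for every fixed $z\in\mathcal V$.

*Proof.* (i) A rank-$r$ orthogonal projection times an orthogonal matrix has squared Frobenius norm $r$. Hence $\|\Pi u\|^2=pr/(pm)$.

(ii) Let $\Xi=O|\Xi|$ be the polar decomposition of a standard Gaussian $m\times m$ matrix. By orthogonal invariance, $O$ is Haar and independent of $|\Xi|$. Also $\mathbb E|\Xi|=(\mathbb E\lambda)I$, where $\lambda$ is a uniformly chosen singular value of $\Xi$.

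We have $\mathbb E\lambda^2=m$ and $\mathbb E\lambda^4=m(2m+1)\le3m^2$. Hölder's inequality gives $(\mathbb E\lambda)^2\ge(\mathbb E\lambda^2)^3/\mathbb E\lambda^4\ge m/3$. Since $\mathbb E[\Xi\mid O]=(\mathbb E\lambda)O$, Jensen's inequality shows that, for every matrix $X$,
$$\mathbb Ee^{\langle X,O\rangle}\le\mathbb Ee^{\langle X,\Xi\rangle/\mathbb E\lambda}\le e^{3\|X\|_F^2/(2m)}.$$
By independence, $\mathbb Ee^{\langle a,u\rangle}\le e^{3\|a\|^2/(2D)}$ for all $a\in\mathcal V$. So every unit vector $a$ satisfies $\mathbb P(\langle a,u\rangle\ge s)\le e^{-Ds^2/6}$ for $s\ge0$.

If $\|z-u\|\le1/2$, then $z\ne0$ and $2\langle z,u\rangle\ge\|z\|^2+3/4\ge\sqrt3\|z\|$. Apply the tail bound with $a=z/\|z\|$ and $s=\sqrt3/2$. ∎

**The chain.** Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. Let
$$\psi(s):=\int_0^s\chi(3-|s'|)\,ds',\qquad\phi(d):=\chi\bigl((20d-1)/9\bigr).$$
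Then $\psi(s)=s$ for $|s|\le2$, and $|\psi|\le3$ and $0\le\psi'\le1$ everywhere. Also $\phi(d)=1$ for $d\ge1/2$.

Fix $u_1,\dots,u_T\in\mathcal S$. For $x,y\in\mathcal V^T$, write $d_t=d_t(x):=\|x_t-u_t\|$ and define

$$\begin{gathered}S_t(x):=\sum_{t'<t}\chi(10d_{t'}-1),\qquad a_t(x):=\chi(10d_t-2)\,\chi(1-2S_t(x)),\\ A(x,y):=\sum_{t=1}^Ta_t(x)\,\psi(\langle u_t,y_t\rangle),\qquad B(x):=\frac12\|x\|^2+M\sum_{t=1}^T(\phi(d_t)-1),\\ \mathcal X_t:=\{x:\ d_t\ge1/5,\ S_t(x)\le1/2\}.\end{gathered}$$

The gate $a_t$ is open when the earlier blocks are near their targets and block $t$ is not. The wells $M\phi(d_t)$ keep the gradient large wherever a gate is changing.

**Lemma 4 (Properties of the chain).** For a sufficiently large absolute constant $M$, the following hold.

(i) The sets $\mathcal X_t$ are closed and pairwise disjoint, and $a_t=0$ outside $\mathcal X_t$.

(ii) $|A|\le3$. The derivatives of $a_t$ and $A$ of orders one to three, and $\nabla^2B$, have norm at most $C$.

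(iii) The function $F(x):=B(x)-A(x,x)$ satisfies $\|\nabla F(x)\|\ge3/10$ whenever $\max_td_t\ge1/10$.

*Proof.* (i) If $x\in\mathcal X_t$, then $\chi(10d_t-1)=1$, so $S_{t'}(x)\ge1$ for all $t'>t$. This proves disjointness. The other two claims follow from the definitions.

(ii) Each cutoff of $d_t$ is constant outside a fixed annulus around $u_t$. On that annulus the first three derivatives of the norm are bounded independently of the dimension. So the first three derivatives of each cutoff are bounded by $C$.

The second and third derivatives of $S_t$ and $B$ are block diagonal, and hence bounded by $C$ independently of $T$. A nonnegative function $\varphi$ with $C$-Lipschitz gradient satisfies $\|\nabla\varphi\|^2\le2C\varphi$. Applied to $S_t$, this gives $\|\nabla S_t\|^2\le C$ on $\mathcal X_t$.

The chain rule now bounds the derivatives of $a_t$ on $\mathcal X_t$, and they vanish elsewhere. By (i), at most one summand of $A$ is nonzero near any given point. This gives the bounds on $A$, and they do not involve $M$.

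(iii) Suppose first that $d_t\in[1/10,3/10]$ for some $t$. Then $\|x_t\|\le13/10$, so by (ii),
$$\|\nabla_{x_t}F\|\ge M\min_{[1/10,\,3/10]}\phi'-13/10-C ,$$
with $C$ independent of $M$. The minimum is positive, so the right side is at least $1$ for a large absolute $M$.

Otherwise, let $t$ be the first index with $d_t>3/10$. All earlier distances are below $1/10$. Near $x$ we then have $a_t=1$, and all other gates vanish. Therefore
$$\nabla_{x_t}F=x_t-\psi'(\langle u_t,x_t\rangle)\,u_t+\lambda(x_t-u_t),\qquad\lambda:=M\phi'(d_t)/d_t\ge0 .$$
If $\|x_t\|\le2$, this equals $(1+\lambda)(x_t-u_t)$, whose norm exceeds $3/10$. If $\|x_t\|>2$, then $d_t>1$ and $\lambda=0$, so the norm is at least $\|x_t\|-1>1$. ∎

**Two bilevel problems.** Put
$$\delta:=8\sqrt\varepsilon,\qquad T:=\Bigl\lfloor\frac{\Delta}{(M+3)\delta^2}\Bigr\rfloor .$$
For small $\varepsilon_0$ we have $T\ge1$, and hence $T\ge\Delta/(C\varepsilon)$.

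The upper variable is $x\in\mathcal V^T$. The lower variable is $Y=(y_0,y)\in\mathcal V\times\mathcal V^T$, which consists of $L=p(T+1)$ layers of size $m\times m$. A bar over $x$, $y$ or $y_0$ denotes division by $\delta$. Fix a known $u_0\in\mathcal S$, set $g_0:=\frac12\|y-x\|^2+\frac12\|y_0\|^2$, and define

$$\begin{aligned}&\text{(I)}&f&=\delta^2\bigl[B(\bar x)-A(\bar x,\bar y)\bigr],&g&=g_0,\\ &\text{(II)}&f&=\delta^2B(\bar x)-\langle u_0,y_0\rangle,&g&=g_0-\delta^3\,\psi(\langle u_0,\bar y_0\rangle)\,A(\bar x,\bar y).\end{aligned}$$

**Lemma 5 (Admissibility).** For suitable absolute constants $\varepsilon_0$ and $L_0$, both problems satisfy Assumption 1 with $\mu_g=1/2$ and $L_{\max}\le L_0$. Moreover, $Y^*(0)=0$, $\Phi(0)-\Phi^*\le\Delta$, and

$$\max_td_t(\bar x)\ge1/10\quad\Longrightarrow\quad\|\nabla\Phi(x)\|^2\ge\delta^2/16=4\varepsilon.\tag{16}$$

*Proof.* By Lemma 4(ii), $\|\nabla^2f\|\le C$ and $\|\nabla_Yf\|\le C$. The $j$-th derivative of $g-g_0$ is $\mathcal O(\delta^{3-j})$ for $j\le3$. For small $\delta$, this gives the required smoothness and strong convexity.

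In (I), $Y^*(x)=(0,x)$. In (II), the optimality condition for $y_0$ is
$$\bar y_0=\delta\,\psi'(\langle u_0,\bar y_0\rangle)\,A(\bar x,\bar y)\,u_0 .$$
It implies $|\langle u_0,\bar y_0\rangle|\le3\delta\le2$, a range on which $\psi$ is the identity. The two optimality conditions thus reduce to
$$\bar y_0^*=\delta A(\bar x,\bar y^*)\,u_0,\qquad\bar y^*=\bar x+\delta^2(A\nabla_yA)(\bar x,\bar y^*).\tag{17}$$
In both problems, therefore,
$$\Phi(x)=\delta^2\bigl[B(\bar x)-A(\bar x,\bar y^*)\bigr]\ge-\delta^2(MT+3)\ge-\Delta .$$
Since $\psi(0)=0$ and $A(0,0)=0$, we have $\nabla_Yg(0,0)=0$. Hence $Y^*(0)=0$. As $d_t(0)=1$ for all $t$, we also get $\Phi(0)=0$.

By the implicit function theorem, $\bar y^*$ is a smooth function of $\bar x$. The map $A\nabla_yA$ and its derivative are bounded by $C$. So (17) and its derivative give, for small $\delta$,
$$\|\bar y^*-\bar x\|\le C\delta^2,\qquad\|\partial\bar y^*/\partial\bar x-I\|\le C\delta^2 .$$
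In (I), both left sides are zero. The chain rule and Lemma 4(ii) now yield $\|\nabla\Phi(x)-\delta\nabla F(\bar x)\|\le C\delta^3$. Once $C\delta^2\le1/20$, Lemma 4(iii) gives (16). ∎

**The oracle.** A query has *type* $t$ if $\bar x\in\mathcal X_t$. By Lemma 4(i), it has at most one type. Queries with no type are answered exactly.

For a query of type $t$, let $\mathcal Y_t\subset\mathcal Y$ be the subspace of the coordinates $(y_0,y_t)$, which has dimension $2D$. Let $e$ be the unit vector along $\nabla a_t(\bar x)$, with $e=0$ if this gradient vanishes. Set $\varsigma:=\bar\sigma/\sqrt\omega$.

Draw independently a standard Gaussian scalar $\zeta$, standard Gaussian vectors $\xi_1,\xi_2,\xi_3$ in $\mathcal Y_t$, and a standard Gaussian matrix $\Xi$ acting on $\mathcal Y_t$. To $\nabla_xf,\nabla_Yf,\nabla_Yg,\mathcal H,\mathcal J$ add, respectively,

$$\sigma_1\zeta e,\qquad\frac{\sigma_1\xi_1}{\sqrt{2D}},\qquad\frac{\sigma_1\xi_2}{\sqrt{2D}},\qquad\frac{\varsigma(\Xi+\Xi^\top)}{\sqrt{6D}},\qquad\varsigma\,e\,\xi_3^\top.\tag{18}$$

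Then restrict the results to $P$ as in model (F).

**Lemma 6 (Variance of the oracle).** This oracle satisfies Assumption 2 in the chosen model.

*Proof.* It is unbiased. In dimension $n\ge2$, a standard Gaussian matrix satisfies
$$\mathbb E\|(\Xi+\Xi^\top)w\|^2=2(n+1)\|w\|^2\le3n\|w\|^2 .$$
Under (F) we have $\varsigma=\sigma_2$, and the bounds follow from (18) with $n=2D$.

Under (P) we have $\omega\varsigma^2=\sigma_2^2$. Let $\Pi$ be the orthogonal projection onto the range of $P$. It acts layerwise, so it maps $\mathcal Y_t$ onto a subspace of $\mathcal Y_t$ of dimension $n=2D/\omega\ge2$. Also, $P/\sqrt\omega$ is an isometry.

The two projected gradients therefore have variance $\omega\sigma_1^2n/(2D)=\sigma_1^2$, and $\tilde U_x$ has variance at most $\sigma_1^2$. The HVP has variance at most $\omega^2\varsigma^2\cdot\frac{3n}{6D}\|W\|^2=\sigma_2^2\|W\|^2$. The JVP has variance at most $\varsigma^2\|PW\|^2=\sigma_2^2\|W\|^2$. ∎

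### B.5 Proof of the lower bound

Fix $t\in[T]$. The *reference oracle for $t$* is defined by the same formulas with two changes. First, $d_t$ is replaced by the constant $1$ everywhere, including in the gates and in the sets $\mathcal X_{t'}$. Second, the $t$-th summand of $A$ is deleted. This oracle does not depend on $u_t$. Define

$$\iota:=\frac{\delta^2}{\omega\sigma_1^2}\ \ \text{for (I)},\qquad\iota:=\frac{\delta^4}{\omega\sigma_1^2}+\frac{\delta^2}{\omega\bar\sigma^2}\ \ \text{for (II)}.$$

**Lemma 7 (Information in one query).** Consider a query with $d_t(\bar x)>1/2$. The Kullback–Leibler divergence from the law of the true answer to the law of the reference answer is zero unless the query has type $t$. In that case it is at most $C_1D\iota$, for an absolute constant $C_1$.

*Proof.* Near such a point, all three cutoffs of $d_t$ equal $1$, so replacing $d_t$ by $1$ changes nothing. The two oracles therefore assign the same type and use the same noise law. Their means differ only by the derivatives of the deleted summand, and these vanish outside $\mathcal X_t$.

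Suppose that the type is $t$. Up to sign, the deleted term is
$$\delta^2a_t(\bar x)\psi(\langle u_t,\bar y_t\rangle)\ \text{ in $f$ for (I)},\qquad\delta^3a_t(\bar x)\psi(\langle u_0,\bar y_0\rangle)\psi(\langle u_t,\bar y_t\rangle)\ \text{ in $g$ for (II)}.$$
Let $\Pi$ be the orthogonal projection onto the range of $P$. Observing the answer is equivalent to observing
$$(\hat U_x,\ \Pi\hat U_Y,\ \Pi\hat V,\ \Pi\hat{\mathcal H}\Pi,\ \hat{\mathcal J}\Pi).$$
These five components are independent Gaussians, so their divergences add.

We use two formulas. Shifting an isotropic Gaussian with coordinate variance $s^2$ by a vector $a$ in the subspace that carries the noise costs $\|a\|^2/(2s^2)$. Shifting $s(\Xi+\Xi^\top)$ by a symmetric matrix $X$ on the same space costs $\|X\|_F^2/(8s^2)$.

Regard $u_0$ and $u_t$ as vectors in the corresponding blocks of $\mathcal Y_t$, and let $w,w'$ range over $\{u_0,u_t\}$. By Lemma 3(i), $\|\Pi w\|^2=1/\omega$ for every $P$. Differentiating the deleted term gives the following list of all nonzero shifts. Each lies in the subspace that carries the corresponding noise.

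| Problem | Component | Shift of the mean | Divergence is at most |
|---|---|---|---|
| (I) | $\hat U_x$ | $\mathcal O(\delta)\,e$ | $C\delta^2/\sigma_1^2$ |
| (I) | $\Pi\hat U_Y$ | $\mathcal O(\delta)\,\Pi u_t$ | $CD\delta^2/(\omega\sigma_1^2)$ |
| (II) | $\Pi\hat V$ | $\sum_w\mathcal O(\delta^2)\,\Pi w$ | $CD\delta^4/(\omega\sigma_1^2)$ |
| (II) | $\Pi\hat{\mathcal H}\Pi$ | $\sum_{w,w'}\mathcal O(\delta)\,(\Pi w)(\Pi w')^\top$ | $CD\delta^2/(\omega^2\varsigma^2)$ |
| (II) | $\hat{\mathcal J}\Pi$ | $\sum_w\mathcal O(\delta)\,e\,(\Pi w)^\top$ | $C\delta^2/(\omega\varsigma^2)$ |

Since $\omega\varsigma^2=\bar\sigma^2$ and $D\ge\omega$, every entry in the last column is at most $CD\iota$. ∎

**Proof of Theorem 2.** Fix one of the two problems. Let $N:=\lfloor T/(64C_1\iota)\rfloor$, which does not depend on $p$. Choose $p$ so that
$$D\ge\max\{64,\ 16\log(N+1)\}.$$
Draw $u_1,\dots,u_T$ independently and uniformly from $\mathcal S$. Items 1 and 2 hold by construction and by Lemmas 5 and 6.

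Consider an algorithm with at most $N$ queries. We may assume that it makes exactly $N$, and we treat its output as an $(N+1)$-st point that receives no answer. Let $N_t$ be the number of queries of type $t$ under the true oracle. Since $\sum_tN_t\le N$, we can fix an index $t$ with $\mathbb EN_t\le N/T$.

Let $\mathcal A$ be the event that one of the $N+1$ points has $d_t(\bar x)\le1/2$. Consider the record that consists of $(u_1,\dots,u_T)$, the seed, and the answers received strictly before the first such point. If there is no such point, the record contains all answers. The event $\mathcal A$ is a function of this record. Let $\mathbb P$ and $\mathbb Q$ be the laws of the record under the true oracle and under the reference oracle for $t$.

*Step 1: the two laws are close.* Every recorded answer comes from a query with $d_t(\bar x)>1/2$. The chain rule for divergence and Lemma 7 give
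$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le C_1D\iota\,\mathbb EN_t\le D/64 .$$

*Step 2: the reference run rarely finds $u_t$.* Under the reference oracle, all $N+1$ points are independent of $u_t$. Lemma 3(ii) and a union bound give
$$\mathbb Q(\mathcal A)\le(N+1)e^{-D/8}\le e^{-D/16}.$$

*Step 3: change of measure.* Data processing applied to the indicator of $\mathcal A$ yields
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(\mathcal A)\log\frac1{\mathbb Q(\mathcal A)}-\log2 .$$
Therefore
$$\mathbb P(\mathcal A)\le\frac{16}{D}\Bigl(\frac D{64}+\log2\Bigr)\le\frac12 .$$
Outside $\mathcal A$, the output satisfies $d_t(\hat x/\delta)>1/2$, so (16) gives $\|\nabla\Phi(\hat x)\|^2\ge4\varepsilon$. Hence $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge2\varepsilon$.

*Step 4: the number of queries.* The argument covers every algorithm with at most $T/(64C_1\iota)$ queries. Since $T\ge\Delta/(C\varepsilon)$ and $\delta^2=64\varepsilon$,
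$$\frac T\iota\ge\frac{\Delta\,\omega\,\sigma_1^2}{C\varepsilon^2}\ \ \text{for (I)},\qquad\frac T\iota\ge\frac{\Delta\,\omega}{C\varepsilon^2}\min\Bigl\{\bar\sigma^2,\frac{\sigma_1^2}{\varepsilon}\Bigr\}\ \ \text{for (II)}.$$
Choose the problem with the larger bound. That bound is at least half the sum of the two, which proves (9). ∎
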